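# DIAMETERS OF ADJACENCY GRAPHS OF FACES OF POLYTOPES

Claude

*Autonomous unpublished manuscript*

Two $k$-dimensional faces of a polytope are adjacent if their meet has dimension $k-1$ and their join has dimension $k+1$. For a polytope with $n$ vertices and $m$ facets, the graph defined in this way can have exponentially many nodes. We prove that its diameter is less than $nm^5$ for every $k$, with no assumption of nondegeneracy. A path within this bound can be found in polynomial time from the vertex–facet incidences. We also prove the bound $n^{1/t}m^{36+4\log_2 t}$ for every $t\ge 1$. For $n\ge m$ this gives a bound of Kalai–Kleitman type in which the dimension is replaced by $\log n/\log m$. It applies in particular to the ordinary graph of the polytope. Similar bounds follow for unbounded polyhedra. Finally, we show that a bound polynomial in $m$ alone, valid for all $k$, is equivalent to the polynomial Hirsch conjecture for polytopes, which we do not settle.

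*Key words:* Polytopes, Adjacency of Faces, Face Lattice, Flags, Diameter, Hirsch Conjecture.

## 1. Introduction

An algorithm that moves along an adjacency relation can be fast only if the relation provides short paths. For the vertices of a polytope this is the subject of the Hirsch problem. Let $\Delta(d,m)$ be the largest diameter of the graph of a $d$-polytope with $m$ facets. Santos [14] disproved the conjectured bound $m-d$, and it is open whether $\Delta(d,m)$ is bounded by a polynomial. Larman's bound [10] is linear in $m$ but exponential in $d$. Kalai and Kleitman [9] proved the bound $m^{\log d+2}$, which was refined in [11, 16, 17]. (Logarithms are to the base 2.)

Bachem and Grötschel [3] extended adjacency to arbitrary faces. They showed how to test it from an inequality description, from a generating system, or from the face lattice. Here we ask how long the paths in their relation have to be. Denote by $\delta_k(P)$ the diameter of the adjacency graph of the $k$-faces of $P$. Even when both descriptions of $P$ are short, this graph can be exponentially large. The usual passage to a simple polytope does not apply directly, because a perturbation changes the faces in question.

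We prove that every polytope $P$ with $n$ vertices and $m$ facets satisfies, for $0\le k<\dim P$,

$$\delta_k(P)<n\,m^5, \tag{1.1}$$

and, if $n\ge m$,

$$\delta_k(P)<m^{\,37+4\log(\log n/\log m)}. \tag{1.2}$$

By polarity, the roles of $n$ and $m$ may be exchanged.

Inequality (1.1) is trivial for vertices and for facets, and its content lies in the intermediate dimensions. Inequality (1.2) appears to be new even for $k=0$. Since $n\le m^d$, it always gives $m^{O(\log d)}$, although with a worse constant in the exponent than [17]. It is stronger than the bounds quoted above when the dimension is large and the vertices are not too numerous. For example, a polytope with quasi-polynomially many vertices has diameter $m^{O(\log\log m)}$, whatever its dimension.

Both results are proved for the graph of complete flags. For this graph, the Hirsch bound for barycentric subdivisions (cf. [1, 12]) gives an estimate by the total number of faces, which may be exponential in $n+m$. Connectivity properties of graphs on faces, with weaker notions of adjacency, are studied in [2, 13].

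Three ideas are borrowed. The growing of balls until they meet a common facet, used in Lemma 4.4, is due to Kalai and Kleitman [9]. The use of two vertices with many common facets, as in Lemma 4.5, goes back to our knowledge to Kalai [8]. Section 5 uses the path-following proof of Sperner's lemma. The main new ingredient is an estimate showing that a face which lies in almost all facets is close to every flag.

The material is arranged as follows. Notation is fixed below. Section 2 describes routes through the face lattice, and Section 3 uses them to prove (1.1). Section 4 proves (1.2) and treats unbounded polyhedra. Section 5 compares the diameters $\delta_k$ with $\Delta(d,m)$. Section 6 contains the algorithms. The standard facts that we need are collected in the appendix.

The faces of a polytope $Q$, including $\emptyset$ and $Q$, form a lattice with *join* $\vee$ and *meet* $\wedge$. A face $G$ *covers* $F$ if $F\subsetneq G$ and no face lies strictly between them. Following [3], two different faces of equal dimension are *adjacent* if their join covers them and they cover their meet.

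For faces $F\subsetneq G$, the interval $[F,G]$ is the face lattice of a polytope $G/F$, whose faces we identify with the members of the interval. In particular, the vertices of $Q/F$ are the covers of $F$. A point is regarded as a polytope with one vertex and one facet, the empty face.

A facet *misses* a face $F$ if it does not contain $F$. We write $\mu(F)$ for the number of facets of $Q$ that miss $F$. The function $\mu$ is monotone, it vanishes only at $\emptyset$, and

$$\mu(F\vee G)\le\mu(F)+\mu(G). \tag{1.3}$$

A *flag* of a $d$-polytope $Q$ is a maximal chain $\emptyset\subset F_0\subset\dots\subset F_d=Q$ of faces. It is *based* at the vertex $F_0$, and it passes *through* each of its members. Two flags are adjacent if they differ in exactly one face. A path in the resulting graph is called a *gallery*, and distances between flags refer to this graph. We put

$$D(Q):=\text{the largest distance between two flags of }Q,$$

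$$R(Q,Z):=\text{the largest distance from a flag of }Q\text{ to the set of flags through the face }Z.$$

The $k$-faces of two adjacent flags are equal or adjacent. Therefore

$$\delta_k(Q)\le D(Q)\qquad(0\le k<d). \tag{1.4}$$

## 2. Construction of galleries by means of the face lattice

A gallery in an interval $G/F$ becomes a gallery of the same length in $Q$ if the faces below $F$ and above $G$ are kept fixed. We use this without further mention, together with the following observations.

**Proposition 2.1.** *Let $Q$ be a polytope with $n$ vertices.*

(a) *If $F\neq Q$ is a face, then the facets of $Q/F$ are the facets of $Q$ containing $F$.*

(b) *If $W$ is a nonempty face, then every facet of $W$ has the form $H\cap W$, where $H$ is a facet of $Q$ that misses $W$.*

(c) *Every polytope $G/F$ has at most $n$ vertices.*

**Proof.** Part (a) is immediate. A facet $W'$ of $W$ is an intersection of facets of $Q$, and one of these, say $H$, misses $W$. Then $W'\subseteq H\cap W\ne W$, which gives (b). Every cover of $F$ contains a vertex of $Q$ outside $F$, and two different covers intersect in $F$. This gives (c). ∎

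**Example 2.2.** The free join of $r$ pentagons has $5r$ vertices, $5r$ facets and $12^r$ faces. Thus a count of nodes does not yield (1.1).

In a pyramid over a $2r$-gon, two opposite edges at the apex have distance $r$ in the adjacency graph of edges, although they share a vertex. Thus a short path of vertices does not by itself yield a short path of faces. The vertex figures along it have to be traversed as well.

**Lemma 2.3.** *Let $Q$ be a polytope of positive dimension with $n$ vertices, and let $v_0,\dots,v_r$ be a shortest path from $v_0$ to $v_r$ in its graph.*

(a) *Every flag based at $v_0$ is within distance $\sum_{i<r}(D(Q/v_i)+1)$ of a flag based at $v_r$.*

(b) *The polytopes $Q/v_0,\dots,Q/v_r$ have at most $3n$ vertices altogether.*

**Proof.** For (a), move in $Q/v_i$ to a flag through the edge $v_iv_{i+1}$, and then exchange $v_i$ for $v_{i+1}$. For (b), the number of vertices of $Q/v_i$ is the degree of $v_i$, and no vertex has more than three neighbours on a shortest path. ∎

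Lemma 2.3 is efficient when the vertices $v_i$ lie on few facets. It fails at vertices that lie on almost all facets, because their vertex figures are hardly smaller than $Q$. The next lemma provides a different route towards such vertices, and more generally towards faces with small $\mu$.

**Lemma 2.4.** *Let $Q$ have $m$ facets and let $Z$ be a nonempty face. Put*

$$\mu:=\mu(Z),\qquad \theta:=\mu^2/m,\qquad s:=\mu+\theta,$$

*and assume that $s<m/2$. Let $G$ be a maximal face with $\mu(G)\le\theta$. Call a vertex of $Q/G$ rich if it lies on more than $s$ facets.*

(a) *The polytope $Q/G$ has a rich vertex that is missed by at most $\mu$ facets of $Q/G$.*

(b) *Let $Y$ be any rich vertex of $Q/G$, and let $W:=Y\vee Z$. At most $\mu$ facets of $Q/Y$ miss $W$, and at most $\mu$ facets of $W$ miss $Z$. The numbers $m_1$ and $m_2$ of facets of $Q/Y$ and of $W$ are less than $m$, and*

$$m_1^c+m_2^c\le(m-\theta)^c+s^c\qquad\text{for all }c\ge1. \tag{2.1}$$

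(c) *Let $\Lambda$ be the largest distance from a flag of $Q/G$ to the set of flags based at rich vertices. Then*

$$R(Q,Z)\le R(Q,G)+\Lambda+\max_{Y\text{ rich}}\bigl(R(Q/Y,\,Y\vee Z)+R(Y\vee Z,\,Z)\bigr). \tag{2.2}$$

**Proof.** (a) Since $\mu(G)\le\theta<\mu$, the face $Z$ is not contained in $G$. Choose a cover of $G$ inside $G\vee Z$. By (1.3) it lies on at least $m-s>s$ facets. A facet that contains $G$ and misses this cover must miss $Z$.

(b) A facet containing $Y$ misses $W$ exactly if it misses $Z$. A facet $H\cap W$ of $W$ misses $Z$ exactly if $H$ does. This proves the first assertion.

Put $u:=\mu(Y)$. The maximality of $G$ and the richness of $Y$ give $\theta<u<m-s$. By Proposition 2.1 and (1.3),

$$m_1=m-u<m,\qquad m_2\le u+\mu<m.$$

The function $(m-u)^c+(u+\mu)^c$ is convex in $u$. At both ends of the interval $[\theta,m-s]$ it has the value $(m-\theta)^c+s^c$. This proves (2.1).

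(c) Move first to a flag through $G$. Keeping $G$, move to a flag through some rich $Y$. Keeping $Y$, move to a flag through $Y\vee Z$. Finally move inside $Y\vee Z$ to a flag through $Z$. ∎

The detour through $G$ ensures that $Y$ is missed by more than $\theta$ facets. The resulting decrease in the number of facets will pay for the first two terms of (2.2).

## 3. A polynomial bound by means of vertices and facets

**Theorem 3.1.** *Let $Q$ be a polytope with $n$ vertices and $m$ facets, and let $Z$ be a face of $Q$. Then*

$$D(Q)+1\le n\,m^5, \tag{3.1}$$

$$R(Q,Z)\le 8\,n\,\mu(Z)^2\,m^3. \tag{3.2}$$

**Proof.** We use induction on $m$. If $m=1$, then $Q$ is a point and both statements are clear. Let $m\ge2$. By Proposition 2.1(c), the number $n$ may be used as an upper bound for the number of vertices of every interval. We proceed in three steps.

*Step 1: (3.2) holds if $8\mu(Z)^2<m^2$.* We use a second induction, on $\mu=\mu(Z)$. If $\mu=0$, then $Z=\emptyset$ and $R(Q,Z)=0$.

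Otherwise $x:=\mu/m$ satisfies $0<x<0.36$. Hence $s/m=x+x^2<1/2$, and Lemma 2.4 applies. As $\mu(G)\le\theta<\mu$, the second induction gives

$$R(Q,G)\le 8n\theta^2m^3.$$

To estimate $\Lambda$, follow a shortest path in the graph of $Q/G$ from the base of the given flag to a nearest rich vertex. All vertices of this path except the last lie on at most $s<m$ facets. Lemma 2.3 and (3.1), applied to their vertex figures, give $\Lambda\le3ns^5$.

By Lemma 2.4(b) and the induction on $m$, the last term of (2.2) is at most $8n\mu^2((m-\theta)^3+s^3)$. Adding the three estimates, we obtain

$$\begin{aligned}
\frac{R(Q,Z)}{8n\mu^2m^3}
&\le x^2+\tfrac38x^3(1+x)^5+(1-x^2)^3+x^3(1+x)^3\\
&\le 1-x^2\Bigl(2-3x^2-x(1+x)^3-\tfrac38x(1+x)^5\Bigr).
\end{aligned}$$

For $x\le0.36$, the three terms subtracted from $2$ are at most $0.39$, $0.91$ and $0.63$. So the right-hand side is less than $1$.

*Step 2: (3.1) holds.* Suppose first that some vertex $z$ satisfies $x:=\mu(z)/m\le1/5$. Given two flags, move both to flags based at $z$, and connect these in $Q/z$. The polytope $Q/z$ has $(1-x)m<m$ facets. By Step 1 and induction,

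$$D(Q)+1\le 2R(Q,z)+D(Q/z)+1\le nm^5\bigl(16x^2+(1-x)^5\bigr).$$

The last factor is convex in $x$. It equals $1$ at $x=0$ and is less than $1$ at $x=1/5$. Hence it is at most $1$.

If there is no such vertex, then every vertex lies on fewer than $4m/5$ facets. Join the bases of the two flags by a shortest path $v_0,\dots,v_r$. Apply Lemma 2.3(a) and finish inside $Q/v_r$. The length of this gallery, increased by one, is at most

$$\sum_{i=0}^r\bigl(D(Q/v_i)+1\bigr)\le3n\,(4m/5)^5<nm^5.$$

*Step 3: (3.2) holds if $8\mu(Z)^2\ge m^2$.* This follows from Step 2, since $R(Q,Z)\le D(Q)$. ∎

A polytope and its polar have isomorphic graphs of flags. With (1.4) we obtain

**Corollary 3.2.** *If $P$ is a polytope with $n$ vertices and $m$ facets, then*

$$\delta_k(P)<\min\{nm^5,\;mn^5\}\qquad\text{for }0\le k<\dim P.$$

## 4. Reducing the dependence on the number of vertices

The factor $n$ in Theorem 3.1 comes from Lemma 2.3(b). We now replace it by an arbitrarily small power of $n$.

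**Theorem 4.1.** *Let $t\ge1$ be real. Every polytope $Q$ with $n$ vertices and $m$ facets satisfies*

$$D(Q)+1\le n^{1/t}\,m^{36+4\log t}.$$

Throughout the proof we write

$$\varepsilon:=1/t,\qquad a:=36+4\log t.$$

Since $(6/5)^{36}>700$ and $(6/5)^4>2$, we have

$$(6/5)^a\ge616\,t. \tag{4.1}$$

The induction has to cover parts of polytopes as well as whole polytopes. Let $S$ be a set of vertices. We denote by $U(S)$ the set of facets that contain a vertex of $S$, and by $N[S]$ the set consisting of $S$ and all neighbours of vertices of $S$. A flag is *outside* $S$ if its base does not belong to $S$.

**Definition 4.2.** The set $S$ is *$\rho$-thin* if, for every flag $\Phi$, the ball of radius $\rho$ around $\Phi$ contains all flags or contains a flag outside $S$.

**Lemma 4.3.** *Suppose that, of any two flags at distance greater than $\alpha$, at least one is within distance $\gamma$ of a flag outside $S$. Then $S$ is $(\alpha+\gamma+1)$-thin.*

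**Proof.** The graph of flags is connected by Theorem 3.1. If the ball of radius $\alpha$ around $\Phi$ does not contain all flags, apply the assumption to $\Phi$ and a flag at distance $\lfloor\alpha\rfloor+1$ from $\Phi$. ∎

We shall prove the following three statements simultaneously by induction on $m$.

$(\mathrm D_m)$ If $Q$ has $m$ facets and at most $n$ vertices, then $D(Q)+1\le n^\varepsilon m^a$.

$(\mathrm R_m)$ Under the same assumptions, $R(Q,Z)\le100\,n^\varepsilon\mu(Z)^2m^{a-2}$ for every face $Z$.

$(\mathrm T_m)$ In any polytope, a vertex set $S$ with $|U(S)|=m$ and $|N[S]|\le n$ is $4n^\varepsilon m^a$-thin.

The statements $(\mathrm D_1)$ and $(\mathrm R_1)$ concern a point. In $(\mathrm T_0)$, either $S$ is empty or the polytope is a point. In $(\mathrm T_1)$, the polytope is a segment. All these cases are clear.

*In the next two lemmas, $m\ge2$ is fixed, and the three statements are assumed for all smaller indices.*

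**Lemma 4.4.** *Let $0<s\le h<m$ and $0<\lambda<1$. Let $S$ and $V$ be vertex sets of a polytope $Q$ such that $N[S]\subseteq V$ and every vertex of $V$ lies on at most $s$ facets from $U(S)$. Put*

$$\sigma:=\frac{5t}{1-\lambda}\,|V|^\varepsilon h^a.$$

(a) *Suppose that $|U(S)|\le2h-s/\lambda$. Then any two flags have distance at most $2\sigma$, or one of them is within distance $\sigma$ of a flag outside $S$.*

(b) *Suppose that some vertex $z\notin S$ is missed by at most $h-s/\lambda$ facets from $U(S)$. Then every flag is within distance $\sigma$ of a flag outside $S$.*

**Proof.** We use induction on $\dim Q$, the case of a point being trivial. Let $\Phi$ be the given flag in (b), and let $\Phi,\Psi$ be the given flags in (a). Consider the balls of radius

$$\rho:=4|V|^\varepsilon h^a\le\sigma$$

around them. If one of these balls contains a flag outside $S$, we are done. We are also done if one of them contains all flags; in case (b) it then contains a flag based at $z$.

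Otherwise the set $S_\Phi$ of bases of the flags in the ball around $\Phi$ is a subset of $S$ that is not $\rho$-thin. Since $N[S_\Phi]\subseteq V$ and $h<m$, the statements $(\mathrm T)$ give $|U(S_\Phi)|>h$. The same holds for $\Psi$.

In case (a), let $\mathcal H:=U(S_\Phi)\cap U(S_\Psi)$. In case (b), let $\mathcal H$ consist of the members of $U(S_\Phi)$ that contain $z$. In both cases $\mathcal H\subseteq U(S)$ and $|\mathcal H|>s/\lambda$. There are at most $s|V|$ incidences between $V$ and $\mathcal H$. Hence some $H\in\mathcal H$ satisfies

$$|V\cap H|\le\lambda|V|.$$

The vertex figure at a vertex of $S$ has at most $|V|$ vertices and at most $s\le h$ facets. By the statements $(\mathrm D)$, it can be traversed in fewer than $|V|^\varepsilon h^a$ steps. Thus each given flag is within distance $5|V|^\varepsilon h^a$ of a flag through $H$.

By Proposition 2.1(b), the facets of $H$ that meet $S\cap H$ are cut out by different members of $U(S)$. The assumptions of the lemma therefore hold for $H$, $S\cap H$ and $V\cap H$, with the same $z$ in case (b). The corresponding value of $\sigma$ is at most

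$$\lambda^\varepsilon\sigma\le\bigl(1-\varepsilon(1-\lambda)\bigr)\sigma=\sigma-5|V|^\varepsilon h^a.$$

The induction hypothesis for $H$ completes the proof. ∎

**Lemma 4.5.** *Let $S$ be a nonempty vertex set of a polytope $Q$ of positive dimension, with $|U(S)|\le m$ and $|N[S]|\le n$. Suppose that $D(Q/v)\le D^*$ for all $v\in S$, and put $\eta:=\frac12n^\varepsilon m^a$. Then any two flags have distance at most $2D^*+\eta$, or one of them is within distance $D^*+\eta$ of a flag outside $S$.*

**Proof.** Put $\beta:=n^\varepsilon(5m/6)^a\ge1$ and $\tau:=152t\beta$. By (4.1),

$$2\tau+4\beta\le308\,t\beta\le\eta. \tag{4.2}$$

Call a vertex *heavy* if it lies on more than $3m/5$ facets from $U(S)$. Let $V$ be the set of vertices in $N[S]$ that are not heavy, and let

$$S_0:=\{v\in S\mid N[\{v\}]\subseteq V\}.$$

Apply Lemma 4.4(a) to $S_0$ and $V$, with $s=3m/5$, $h=5m/6$ and $\lambda=9/10$. Here $2h-s/\lambda=m$ and $\sigma\le50t\beta$. By Lemma 4.3, the set $S_0$ is $(150t\beta+1)$-thin.

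If a ball of this radius contains all flags, then $D(Q)\le2\tau\le\eta$, and we are done. So we may assume that every flag is within distance $150t\beta+1$ of a flag outside $S_0$.

A vertex $v\in S\setminus S_0$ that is not heavy has a heavy neighbour. A flag based at $v$ can be moved to this neighbour in at most $D(Q/v)+1\le\beta$ steps. Hence every flag is within distance $\tau$ of a flag that is outside $S$ or is based at a heavy vertex of $S$.

It remains to consider two flags $\Phi,\Psi$ that are within distance $\tau$ of flags based at heavy vertices $v,w\in S$. The face $W:=v\vee w$ lies in more than $m/5$ facets from $U(S)$. By Proposition 2.1(b), fewer than $4m/5$ facets of $W$ meet $S\cap W$. The statements $(\mathrm T)$ show that $S\cap W$ is $4\beta$-thin in $W$.

Choose flags $\Phi',\Psi'$ through $W$ that are based at $v$ and $w$, respectively, and agree above $W$. They are within distance $\tau+D^*$ of $\Phi$ and $\Psi$, respectively. By thinness, $\Phi'$ is within distance $4\beta$ either of $\Psi'$ or of a flag outside $S$. The assertion now follows from (4.2). ∎

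**Proof of Theorem 4.1.** We carry out the induction step in four parts. In the first three, $Q$ has $m$ facets and at most $n$ vertices.

*Step 1: $(\mathrm R_m)$ holds if $\mu=\mu(Z)\le m/10$.* We use induction on $\mu$, the case $\mu=0$ being trivial. Put $x:=\mu/m$ and apply Lemma 2.4. Note that $s\le1.1\mu$.

To estimate $\Lambda$, let $V$ be the set of vertices of $Q/G$ that are not rich, and let $S$ consist of those whose neighbours are not rich either. The vertex provided by Lemma 2.4(a) allows us to apply Lemma 4.4(b) in $Q/G$, with $\lambda=1/2$ and $h=\mu+2s\le4\mu<m$. So a flag outside $S$ is reached in at most $10t\,n^\varepsilon(4\mu)^a$ steps. Its base is rich or has a rich neighbour. If the base is not rich, a further $n^\varepsilon s^a$ steps suffice. Thus

$$\Lambda\le11\,t\,n^\varepsilon(4\mu)^a.$$

Inequality (2.2), inequality (2.1) with $c=a-2$, and the two induction hypotheses give

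$$\frac{R(Q,Z)}{100\,n^\varepsilon\mu^2m^{a-2}}\le x^2+\frac{11t(4x)^a}{100x^2}+(1-x^2)^{a-2}+(x+x^2)^{a-2}.$$

Since $4x<1/2$, the second term is at most $29t\,2^{4-a}x^2$, which is at most $x^2$ by (4.1). The third term is at most $(1-x^2)^3\le1-2.9x^2$. The fourth is at most $(1.1x)^3\le0.2x^2$. The sum is therefore less than $1$.

*Step 2: $(\mathrm D_m)$ holds.* We use that $0.95^a<1/4$. If some vertex $z$ satisfies $x:=\mu(z)/m\le1/20$, then

$$D(Q)+1\le2R(Q,z)+D(Q/z)+1\le n^\varepsilon m^a\bigl(200x^2+(1-x)^a\bigr).$$

The last factor is convex in $x$ and is at most $1$ at $x=0$ and at $x=1/20$. Hence it is at most $1$.

Otherwise apply Lemma 4.5 to the set of all vertices, with $D^*=n^\varepsilon(0.95m)^a-1$. No flag is outside this set. Hence

$$D(Q)+1\le2n^\varepsilon(0.95m)^a+\eta\le n^\varepsilon m^a.$$

*Step 3: $(\mathrm R_m)$ holds if $\mu(Z)>m/10$.* This follows from Step 2, since $R(Q,Z)\le D(Q)$.

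*Step 4: $(\mathrm T_m)$ holds.* The vertex figures at the vertices of $S$ have at most $m$ facets and at most $n$ vertices. By Step 2 and induction, Lemma 4.5 applies with $D^*=n^\varepsilon m^a-1$. By Lemma 4.3, the set $S$ is $\rho$-thin for

$$\rho=3D^*+2\eta+1\le4n^\varepsilon m^a.$$

This completes the induction, and $(\mathrm D_m)$ is the assertion of the theorem. ∎

For $t=\log n/\log m$ we have $n^{1/t}=m$. This gives (1.2).

**Corollary 4.6.** *If $P$ is a polytope with $m$ facets and $n\ge m$ vertices, then*

$$\delta_k(P)<m^{\,37+4\log(\log n/\log m)}\qquad\text{for }0\le k<\dim P.$$

Boundedness can be dropped at a small cost.

**Corollary 4.7.** *Let $P=\{x\mid Ax\le b\}=\operatorname{conv}(V)+\operatorname{cone}(E)$ be a nonempty polyhedron, where $A$ has $m$ rows and $|V|+|E|=N$. For every $t\ge1$, and every $k\ge0$ such that $P$ has $k$-faces,*

$$\delta_k(P)\le\min\bigl\{N^2(m+1)^6,\;N^{2/t}(m+1)^{37+4\log t}\bigr\}.$$

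**Proof.** Factoring out the lineality space does not change the face lattice. So we may assume that $P$ is pointed and unbounded, and that $k<\dim P$. Let $P'$ be the truncation of $P$ described in Proposition A.3, with new facet $K$. It has at most $m+1$ facets and at most $|V|(1+|E|)\le N^2$ vertices.

Let $F_0,\dots,F_L$ be a path of adjacent $k$-faces of $P'$ whose ends do not lie in $K$. By Theorems 3.1 and 4.1, it suffices to convert it into a path in $P$ of length at most $(L+1)m$.

If $k=0$, replace each vertex in $K$ by the vertex of $P$ at which the corresponding unbounded edge starts. Consecutive vertices are then equal, adjacent, or contained in a common 2-face of $P$. In each case their distance is at most $m$.

Let $k\ge1$. If $F_i\not\subseteq K$, let $X_i$ consist of the corresponding $k$-face of $P$. Otherwise $F_i=K\cap C_i$ for a $(k+1)$-face $C_i$ of $P$, and we let $X_i$ be the set of facets of $C_i$. Each $X_i$ has at most $m$ members. It is connected in the adjacency graph, because the facet graph of the truncation of $C_i$ remains connected when $F_i$ is deleted (Proposition A.2). There are three cases for consecutive faces.

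- If neither $F_i$ nor $F_{i+1}$ lies in $K$, then their meet does not lie in $K$, since otherwise both would be truncations of the same $k$-face. So the corresponding faces of $P$ are adjacent.
- If exactly one lies in $K$, say $F_i$, then their join is the truncation of $C_i$. So $X_{i+1}\subseteq X_i$.
- If both lie in $K$, then their meet is $K\cap C$ for a $k$-face $C\in X_i\cap X_{i+1}$.

Passing through $X_0,\dots,X_L$ in turn gives the required path. ∎

## 5. A bound by means of the facets alone

A bound on all $\delta_k$ that is polynomial in $m$ alone would include the polynomial Hirsch conjecture as the case $k=0$. We show that the other values of $k$ present no additional obstacle.

**Theorem 5.1.** *Every $d$-polytope $P$ with $m$ facets, $d\ge2$, satisfies*

$$D(P)\le d^2m\,\Delta(d,m).$$

**Proof.** We work with a polar $Q$ of $P$, which has $m$ vertices. Fix a linear order of these vertices, and label every nonempty proper face by its first vertex. Call a flag *full* if its faces $F_0,\dots,F_{d-1}$ have different labels.

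If $F_j$ and $F_{j-1}$ have different labels, then the label of $F_j$ is the earlier one and does not belong to $F_{j-1}$. In that case

$$F_j\text{ is the join of }F_{j-1}\text{ and the label of }F_j. \tag{5.1}$$

Hence a full flag is determined by its set of labels. By Proposition A.4, these sets are the facets of a simplicial $d$-polytope $Q'$ with $m$ vertices. The facet graph of $Q'$ has diameter at most $\Delta(d,m)$.

Let $T$ be the set of the $d-1$ vertices common to two adjacent facets of $Q'$. Consider the flags of $Q$ whose labels include $T$. Link two of them if they are adjacent and their $d-1$ common nonempty proper faces carry exactly the labels in $T$. A full flag has one link, and a flag with label set $T$ has two. Exactly two full flags occur, so they are the ends of a path.

By (5.1), a flag with label set $T$ is determined by the index $j$ for which $F_{j-1}$ and $F_j$ have the same label, together with the choice of the cover $F_j$ of $F_{j-1}$. By Proposition 2.1(c), there are at most $(d-1)m$ such flags. So the path has length at most $dm$. It follows that any two flags that are full for the same order have distance at most $dm\,\Delta(d,m)$.

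Now let $\Psi$ be an arbitrary flag, with faces $F_j$. Choose vertices $w_j\in F_j\setminus F_{j-1}$ for $j=1,\dots,d-1$. If $w_1,\dots,w_{d-1}$ are moved in turn to the front of any order, then $\Psi$ becomes full. In particular, any other flag $\Phi$ is full for some order. Starting from that order, we obtain a sequence of $d$ orders such that $\Phi$ is full for the first and $\Psi$ is full for the last.

Two consecutive orders have a common full flag. To find one, take a facet that misses the vertex being moved, and descend by choosing in each face a facet that misses its label. The two orders agree on all these faces. Hence $\Phi$ and $\Psi$ have distance at most $d\cdot dm\,\Delta(d,m)$. ∎

**Corollary 5.2.** *The function $\Delta(d,m)$ is bounded by a polynomial in $m$ if and only if there is a polynomial $p$ such that $\delta_k(P)\le p(m)$ for all polytopes $P$ with $m$ facets and all $0\le k<\dim P$.*

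## 6. Polynomial algorithms to connect faces

We assume that a polytope $P$ is given by its vertex–facet incidence matrix. Faces are stored as vertex sets. The meet of two faces is their intersection, and their join is the intersection of the facets containing both (cf. [3, 6]). The covers of $F$ are the minimal faces among the joins $F\vee v$ with $v\notin F$, and the facets of a face are found dually. So the vertices, the facets and the graph of any interval can be computed in polynomial time, and any chain can be completed to a flag.

In the following two procedures, $Q$ is an interval of $P$, and $m$ and $\mu$ refer to $Q$.

**6.1.** *CONNECT: find a gallery between two flags $\Phi$ and $\Psi$ of $Q$.*

(6.1.1) If $\Phi=\Psi$, stop.

(6.1.2) If some vertex $z$ has $\mu(z)\le m/5$, use REACH to move both flags to $z$. Apply CONNECT in $Q/z$, and stop.

(6.1.3) Otherwise compute a shortest path between the bases of $\Phi$ and $\Psi$. Follow it as in Lemma 2.3, applying CONNECT in each vertex figure, including the last.

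**6.2.** *REACH: move a flag $\Phi$ of $Q$ to a flag through a face $Z$.*

(6.2.1) If $\Phi$ passes through $Z$, stop.

(6.2.2) If $8\mu(Z)^2\ge m^2$, choose any flag through $Z$, apply CONNECT, and stop.

(6.2.3) Find the face $G$ of Lemma 2.4 by starting at $\emptyset$ and passing to a cover with $\mu\le\theta$ as long as one exists. Apply REACH to $G$.

(6.2.4) In $Q/G$, follow a shortest path to a nearest rich vertex $Y$. Apply CONNECT in the vertex figures at the vertices before $Y$.

(6.2.5) Apply REACH to $Y\vee Z$ in $Q/Y$, and then to $Z$ in $Y\vee Z$.

**Theorem 6.3.** *Given the incidence matrix of a polytope $P$ with $n$ vertices and $m$ facets, and two $k$-faces of $P$, one can find a path of fewer than $nm^5$ adjacency steps between these faces in time polynomial in $n$ and $m$.*

**Proof.** Complete the two faces to flags, and apply CONNECT. The procedures follow the proof of Theorem 3.1, which gives the bound on the length.

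It remains to count the calls. Consider a call on an interval with $n'$ vertices and $m'$ facets. Give it the weight $n'm'^5$ if it is a call of CONNECT, and $8n'\mu(Z)^2m'^3$ if it is a call of REACH. The inequalities in the proof of Theorem 3.1 show that the weights of the immediate subcalls sum to at most the weight of the call. Every call that does not stop at once has weight at least $1$. Hence there are at most $nm^5$ such calls at each depth of the recursion.

Along a branch of the recursion, the number of facets never increases. While it stays constant, there is at most one call that executes (6.2.2) and at most one call of CONNECT. These are followed by calls of REACH with strictly decreasing $\mu(Z)$. So the depth is $O(m^2)$. Each call makes $O(n)$ subcalls and otherwise does polynomial work. ∎

Deciding combinatorial equivalence of polytopes from their incidence matrices is as hard as graph isomorphism [7]. Short galleries settle the case in which the image of one flag is prescribed.

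**Corollary 6.4.** *Given the incidence matrices of two polytopes $P$ and $P'$, and flags $\Phi$ of $P$ and $\Phi'$ of $P'$, one can decide in polynomial time whether an isomorphism of the face lattices maps $\Phi$ to $\Phi'$.*

**Proof.** We may assume that the dimensions agree. A gallery is determined by its first flag and by the sequence of dimensions in which faces are exchanged. For each vertex $v$ of $P$, compute a gallery from $\Phi$ to a flag based at $v$, and perform the same exchanges starting from $\Phi'$. The base of the resulting flag is the only possible image of $v$. It remains to test whether this map is a bijection that carries the facets of $P$ onto those of $P'$ and $\Phi$ to $\Phi'$. ∎

## Appendix A

The following facts are standard; see [5, 18] where no other source is given.

**Proposition A.1.** *The face lattice of a polytope is graded by dimension. Every face is the join of its vertices and the intersection of the facets containing it. For $F\subsetneq G$, the interval $[F,G]$ is the face lattice of a polytope of dimension $\dim G-\dim F-1$. In particular, an interval of length two has exactly two inner elements. The reversed lattice is the face lattice of a polar polytope.*

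**Proposition A.2** (Balinski [4]). *The graph of a $d$-polytope is $d$-connected. By polarity, so is the adjacency graph of its facets.*

**Proposition A.3.** *Let $P$ be a pointed unbounded polyhedron. Let $c$ be a linear function that is positive on all nonzero recession directions, and let $c_0$ exceed its values at all vertices. Then $P'=\{x\in P\mid cx\le c_0\}$ is a polytope with the facet $K=\{x\in P\mid cx=c_0\}$. Its nonempty faces are the sets $C\cap P'$, of dimension $\dim C$, for the nonempty faces $C$ of $P$, and the sets $C\cap K$, of dimension $\dim C-1$, for the unbounded faces $C$ of $P$. In both cases, $C$ is the smallest face of $P$ containing the set.*

**Proposition A.4** (cf. [5, Section 5.2] and [15]). *Let the vertices of a $d$-polytope $Q$ be linearly ordered, and let $\ell(F)$ be the first vertex of the face $F$. Pulling the vertices in this order yields a simplicial $d$-polytope with the same number of vertices. Its facets correspond to the sets $\{\ell(F_0),\dots,\ell(F_{d-1})\}$, taken over those flags of $Q$ for which these $d$ vertices are different.*

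## References

[1] K.A. Adiprasito and B. Benedetti, "The Hirsch conjecture holds for normal flag complexes", *Mathematics of Operations Research* 39 (2014) 1340–1348.

[2] C.A. Athanasiadis, "On the graph connectivity of skeleta of convex polytopes", *Discrete and Computational Geometry* 42 (2009) 155–165.

[3] A. Bachem and M. Grötschel, "Characterizations of adjacency of faces of polyhedra", *Mathematical Programming Study* 14 (1981) 1–22.

[4] M.L. Balinski, "On the graph structure of convex polyhedra in $n$-space", *Pacific Journal of Mathematics* 11 (1961) 431–434.

[5] B. Grünbaum, *Convex polytopes*, 2nd ed. (Springer, New York, 2003).

[6] V. Kaibel and M.E. Pfetsch, "Computing the face lattice of a polytope from its vertex-facet incidences", *Computational Geometry* 23 (2002) 281–290.

[7] V. Kaibel and A. Schwartz, "On the complexity of polytope isomorphism problems", *Graphs and Combinatorics* 19 (2003) 215–230.

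[8] G. Kalai, "Upper bounds for the diameter and height of graphs of convex polyhedra", *Discrete and Computational Geometry* 8 (1992) 363–372.

[9] G. Kalai and D.J. Kleitman, "A quasi-polynomial bound for the diameter of graphs of polyhedra", *Bulletin of the American Mathematical Society* 26 (1992) 315–316.

[10] D.G. Larman, "Paths on polytopes", *Proceedings of the London Mathematical Society* 20 (1970) 161–178.

[11] T. Liu, D. Ge and Y. Ye, "A curved-path refinement of the Kalai–Kleitman diameter bound", arXiv:2609.33434 (2026).

[12] J.S. Provan and L.J. Billera, "Decompositions of simplicial complexes related to diameters of convex polyhedra", *Mathematics of Operations Research* 5 (1980) 576–594.

[13] G.T. Sallee, "Incidence graphs of convex polytopes", *Journal of Combinatorial Theory* 2 (1967) 466–506.

[14] F. Santos, "A counterexample to the Hirsch conjecture", *Annals of Mathematics* 176 (2012) 383–412.

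[15] R.P. Stanley, "Decompositions of rational convex polytopes", *Annals of Discrete Mathematics* 6 (1980) 333–342.

[16] N. Sukegawa, "An asymptotically improved upper bound on the diameter of polyhedra", *Discrete and Computational Geometry* 62 (2019) 690–699.

[17] M.J. Todd, "An improved Kalai–Kleitman bound for the diameter of a polyhedron", *SIAM Journal on Discrete Mathematics* 28 (2014) 1944–1947.

[18] G.M. Ziegler, *Lectures on polytopes* (Springer, New York, 1995).
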